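\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Freezing and Zero Spreading Velocity in Dense Saturated Multi-Cell Networks with Unbounded Backoff and Intermediate Contention Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a finite wireless network whose saturated nodes spread updates using binary exponential backoff with memoryless timers and unboundedly many stages. We study the exact Markov chain, without the decoupling approximation. Suppose that the network consists of cells with between $n$ and $2n$ nodes each, that the interference graph of the cells is connected but not complete, and that the minimum window satisfies $C\log^2 n\le w\le\sqrt n/C$, where $C$ depends only on the maximum degree of that graph. We prove that the network almost surely \emph{freezes}: a random family of mutually non-adjacent cliques keeps the channel, and all other nodes have zero throughput and infinite average broadcast age. The age between any two nodes at least three hops apart grows linearly in probability, so the velocity of information spreading is zero. In the same range of windows, for Poisson nodes rounded to a fine grid in a large square, asymptotically at least three quarters of the nodes starve. For the unrounded disc model on a large torus, with any large fixed $w$ and high density, we prove that freezing has positive probability, with a number of surviving nodes that does not grow with the density.
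\end{abstract}

\section{Introduction}

In vehicular and sensor networks, status updates must travel several hops while they are still fresh. Freshness is measured by the age of information~\cite{KYG}. Wang and Dong~\cite{WD} introduced a transmitter-side version, the \emph{broadcast age of information} (BAoI), for Poisson networks running binary exponential backoff with infinitely many stages. Following Bianchi~\cite{Bianchi}, they gave all nodes a common collision probability below $1/2$. They obtained an average BAoI that is finite for long enough frames and equal at every hop, and they proposed its inverse as the \emph{velocity of information spreading}.

This calculation presumes a steady state in which every node is served. In a multi-hop network, however, a node may hear two groups that do not hear each other. Each group can keep the channel busy almost half of the time, and then the window of the node between them drifts upward. We therefore ask:
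\begin{itemize}
\item What does a dense multi-hop backoff network do in the long run, and is its spreading velocity positive at all?
\end{itemize}

The closest exact results concern a single collision channel. Barletta and Borgonovo~\cite{BB} showed that the saturated chain is ergodic for any number of nodes when the initial attempt probability is below $1/2$. Combes, Mathieu and Bonald~\cite{CMB} related stability to the busy probabilities of smaller systems. The instability theorems in~\cite{Aldous,GL} concern an infinite population with arrivals. Heavy-tailed access delays were studied under decoupling in~\cite{CJ}, and partially interfering classes of nodes were treated in a mean-field limit in~\cite{BMP}. A symmetric operating point can be locally unstable for a centralized spatial ALOHA~\cite{BFS}. Starvation is also well known in hard-core CSMA models~\cite{DDT,ZBL}, where rates are fixed and a finite network is ergodic. Finally, zero velocity was proved for ALOHA in a noisy infinite Poisson network~\cite{BBM}, where it is caused by large voids. We know of no earlier determination of the almost sure behavior of unbounded backoff on general multi-hop graphs in the dense regime.

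In this paper, we study saturated nodes with memoryless timers. Our main result, Theorem~\ref{th:main}, covers every finite connected non-complete network of cells with bounded degree and $n$ to $2n$ nodes per cell, provided that $C\log^2n\le w\le\sqrt n/C$. From every initial state, the network almost surely breaks into isolated cliques and all relays between them starve. This happens even if the network is vertex-transitive, and although each cell alone is ergodic. The velocity over three or more hops is zero for every frame length and forwarding rule. For $C\log^2n\le w\le n/C$ we prove freezing with positive probability, and the order $n$ of this upper limit is sharp. Theorem~\ref{th:disc} proves freezing with positive probability in the disc model on a large torus, without cells, for large fixed $w$ and high density.

There are two difficulties. First, a starved node still succeeds infinitely often and each time returns to the minimum window, so a frozen pattern must survive infinitely many intrusions. Second, the chain is not recurrent, so showing that some patterns are absorbing does not show that one is ever reached.

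The paper proceeds as follows. Section~\ref{sec:model} gives the model. Section~\ref{sec:eff} derives exact relations that replace the decoupled equations. Section~\ref{sec:age} states the results on freezing and age. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{System Model}\label{sec:model}

The nodes are the $N$ vertices of a finite graph $G$, and time is slotted. Fix an integer $w\ge3$. Node $v$ holds a window $W_v(t)\in\{w,2w,4w,\dots\}$. Given the windows, the nodes attempt independently in slot $t$, node $v$ with probability $1/W_v(t)$. If $v$ attempts and none of its neighbors does, its broadcast reaches all its neighbors and $W_v$ is reset to $w$. If $v$ and a neighbor both attempt, $W_v$ is doubled. Thus $X_t=(W_v(t))_v$ is a Markov chain. We write $|x|$ for the largest window of a state $x$. A set of nodes is \emph{at base} if all its windows equal $w$. The \emph{throughput} of a node is its long-run number of successes per slot.

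Saturation, unbounded stages and collisions with the transmitter's neighbors also underlie the transmission model of~\cite{WD}. As in~\cite{BB,CMB}, our timers are geometric rather than uniform and are never paused. Updates may be generated, queued and forwarded in any way that does not affect the windows.

\begin{definition}
The BAoI $\Delta_v(t)$ is $t$ minus the generation time of the last update successfully broadcast by $v$~\cite{WD}. The end-to-end age $\Delta_{uv}(t)$ is $t$ minus the generation time of the freshest update of $u$ that has reached $v$. If there is no such update, the age is $t$. The \emph{velocity} from $u$ to $v$ is their hop distance divided by $\liminf_{t\to\infty}t^{-1}\sum_{s<t}\Delta_{uv}(s)$.
\end{definition}

A \emph{cluster set} is a set of nodes that induces a disjoint union of cliques, called its \emph{clusters}, with no edges between different clusters. A node or set is \emph{complete} to a cluster if it is adjacent to all of its nodes.

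\begin{definition}
In a \emph{cell network}, the nodes are partitioned into cells, which are the vertices of a graph $H$. Two nodes are neighbors if their cells are equal or adjacent. A \emph{blocking set} is a cluster set made of whole cells such that every other cell is complete to one cluster and adjacent to a cell of a second cluster.
\end{definition}

\begin{definition}
The network \emph{freezes into} a cluster set $P$ on an event $\mathcal A$ if, for some $\gamma>0$:
\begin{itemize}
\item[(F1)] almost surely on $\mathcal A$, every node of $P$ has the positive throughput that it would have if its cluster were alone;
\item[(F2)] almost surely on $\mathcal A$, the nodes outside $P$ make $o(t^{1-\gamma})$ attempts up to time $t$;
\item[(F3)] $\lim_{\eps\to0}\limsup_{t\to\infty}\Pr\{\mathcal A,\ \min_{v\notin P}W_v(t)\le\eps t\}=0$.
\end{itemize}
\end{definition}

\section{Transmission Efficiency of Subnetworks}\label{sec:eff}

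As functions of the state, the attempt, success and busy probabilities at $v$ are
\[
a_v=\frac1{W_v},\qquad \theta_v=a_v\prod_{u\sim v}(1-a_u),\qquad b_v=1-(1-a_v)\prod_{u\sim v}(1-a_u).
\]
Some neighbor of $v$ attempts with probability $c_v=b_v-\theta_v$. The expected increment of $W_v$ in one slot is therefore
\begin{equation}\label{eq:drift}
d_v=a_v\big[c_vW_v-(1-c_v)(W_v-w)\big]=2b_v-1+(w-2)\theta_v .
\end{equation}
A window changes only at an attempt, and then by at most $W_v$. Its increment has mean absolute value at most $1$ and second moment at most $W_v$. Hence
\begin{equation}\label{eq:mom}
\E\max_{s\le t}W_v(s)\le W_v(0)+t,\qquad \E W_v(t)^2\le3(W_v(0)+t)^2 .
\end{equation}

To describe starvation, we also allow the window $\infty$, at which a node never attempts. The state space becomes compact. The functions $a_v,\theta_v,b_v,d_v$ are continuous on it, and the transition operator preserves continuity. On the states whose set of finite windows is $S$, the chain is that of the subnetwork induced by $S$. This subnetwork can reach base from every state, so it has at most one stationary law $\mu_S$. We call $S$ \emph{stable} if $\mu_S$ exists. The empty set is stable, and every invariant law on the compact space is a mixture of the laws $\mu_S$.

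\begin{proposition}\label{pr:id}
If $S$ is stable and $v\in S$, then, for every integer $\ell\ge1$,
\begin{align}
\mu_S(b_v)&=\tfrac12-\tfrac{w-2}{2}\,\mu_S(\theta_v)<\tfrac12,\label{eq:id}\\
\mu_S(a_v)&\le\ell\,\mu_S(\theta_v)+2^{-\ell}/w.\label{eq:att}
\end{align}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{ap:id}.\end{IEEEproof}

Stability of a clique is due to~\cite{BB}. We need it together with a bound on the time to reach base.

\begin{proposition}\label{pr:clique}
Every cluster set $P$ is stable. From windows at most $m$, its subnetwork reaches base in mean time $O(m)$. Under $\mu_P$ the clusters are independent and each is exchangeable. A node of a cluster $K$ has throughput at most $1/(2|K|)$, and $K$ is busy with probability in $[\frac12-\frac{w}{4|K|},\frac12)$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{ap:clique}.\end{IEEEproof}

\section{BAoI of the Network}\label{sec:age}

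\subsection{Traps}

Let $P$ be a cluster set, other than the whole network, such that every node outside $P$ has a neighbor in $P$. A state with finite windows is \emph{$m$-deep} for $P$ if $P$ is at base and all other windows are at least $m$. Such states can be reached from every state: let each outside node collide repeatedly with a neighbor in $P$, and then let the nodes of $P$ succeed one by one.

We call $P$ a \emph{trap} if there are $M,\eps,\gamma>0$ such that, from every $M$-deep state,
\begin{itemize}
\item the network freezes into $P$, with exponent $\gamma$, on an event of probability at least $1/2$;
\item for every $m$, an $m$-deep state is reached within $m/\eps$ slots with probability at least $\eps$.
\end{itemize}
A network with a trap has no stationary law on finite windows, since otherwise all nodes would almost surely have positive throughput when started from base.

The following criterion holds on any graph. It says that $P$ only has to withstand $k$ intruders at a time.

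\begin{proposition}\label{pr:trap}
Let $0<\eta<1/2$ and let $k$ be an integer with $(k+1)\eta>1$. Then $P$ is a trap if:
\begin{itemize}
\item[(T1)] $\mu_P(b_v)>\frac12+\eta$ for all $v\notin P$;
\item[(T2)] there are weights $\lambda_v>0$ such that $\sum_{v\in P}\lambda_v\mu_S(d_v)<0$ for every stable $S$ with $P\not\subseteq S$ and $|S\setminus P|\le k$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{ap:trap}.\end{IEEEproof}

We apply it to two configurations. The first gives the final patterns. The second lets a single node destroy a pattern that is not final.

\begin{proposition}\label{pr:two}
Let $n\ge2$ and $D\ge1$ be integers, and let $\ell=\lceil\log_2n\rceil$.
\begin{itemize}
\item[(a)] Suppose that the clusters of $P$ have between $n$ and $Dn$ nodes. Suppose that each outside node has at most $Dn$ neighbors in $P$, is complete to one cluster, and has at least $n$ neighbors in another. If $w\ge2^{13}D^3\ell^2$ and $n>4Dw$, then $P$ is a trap.
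\item[(b)] Suppose that the network consists of a cluster set $I$ and one more node $u$, with neighbor set $B\ne\emptyset$. Suppose that each cluster of $I$ has at least $n$ nodes outside $B$. If $n>\max(w^2,8w\ell)$, then $(I\setminus B)\cup\{u\}$ is a trap.
\end{itemize}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{ap:two}.\end{IEEEproof}

To reach a trap from an arbitrary state, we use induction on the number of cells. The next proposition allows us to silence a whole cell, however widely the windows are spread.

\begin{proposition}\label{pr:cell}
For every cell network there is $\eps>0$ with the following property. From every state $x$ with finite windows, with probability at least $\eps$, the chain reaches within $|x|/\eps$ slots a state $y$ in which all windows of some cell are at least $\eps|y|$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{ap:cell}.\end{IEEEproof}

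\subsection{Broadcast Age and Spreading Velocity}

\begin{theorem}\label{th:main}
For every $\Gamma$ there is $C$ such that the following holds. Let $H$ be finite, connected and not complete, with maximum degree at most $\Gamma$. Let every cell have between $n$ and $2n$ nodes, $n\ge2$, and start from any finite windows.
\begin{itemize}
\item[(i)] If $C\log^2n\le w\le n/C$, then blocking sets exist and each is a trap. The network freezes into each of them with positive probability.
\item[(ii)] If $C\log^2n\le w\le\sqrt n/C$, then almost surely the network freezes into some blocking set $P$. Let $Z(t)$ be the minimum of $\Delta_v(t)$ over all $v\notin P$ and of $\Delta_{uv}(t)$ over all pairs at least three hops apart. Then
\begin{equation}\label{eq:age}
\lim_{\eps\to0}\limsup_{t\to\infty}\Pr\{Z(t)<\eps t\}=0,\qquad \frac1t\sum_{s<t}Z(s)\to\infty\quad\text{a.s.}
\end{equation}
In particular, the velocity between all such pairs is almost surely zero.
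\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:main}.\end{IEEEproof}

In the plane, isolated cliques can cover only a limited area.

\begin{corollary}\label{co:quarter}
Place Poisson nodes of density $\rho$ in a fixed square of side $\Lambda\ge2r$, tiled by square cells of fixed side $\delta<r/2$. Let two cells be adjacent when their centers are within the transmit range $r$. Let $\rho\to\infty$ with $w/\log^2\rho\to\infty$ and $w^2/\rho\to0$. With probability tending to one over the positions, Theorem~\ref{th:main}(ii) applies, and the fraction of nodes with positive throughput is at most
\[
\frac14\Big(1+\frac{\sqrt2\,\delta}{r}\Big)^2\Big(1+\frac r\Lambda\Big)^2+o(1).
\]
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{ap:quarter}.\end{IEEEproof}

Traps also exist when positions are not rounded to cells.

\begin{theorem}\label{th:disc}
There is an absolute constant $w_0$ such that the following holds for fixed $w\ge w_0$ and $\Lambda\ge200r$. Place Poisson nodes of density $\rho$ on the square torus of side $\Lambda$, and join nodes within distance $r$. With probability tending to one as $\rho\to\infty$, this graph has a trap of at most $40w(\Lambda/r)^2$ nodes. It then has no stationary law, and from any finite windows it freezes into this trap with positive probability.
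\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:disc}.\end{IEEEproof}

\begin{remark}
The upper limit on $w$ in Theorem~\ref{th:main}(i) has the right order. If $w\ge16(\Gamma+1)n$, every attempt collides with conditional probability at most $1/8$. The time between two successes of a node then has conditional $L^2$ norm at most $\sum_{j\ge0}\sqrt2\,w2^j8^{-j/2}<5w$, so no node starves.
\end{remark}

\begin{remark}
Under decoupling, a heavy-tailed access delay can make the mean age infinite while the age keeps a proper limiting distribution. In~\eqref{eq:age} the age is of the order of the elapsed time, even though all routes and all $n$ or more relays of each cell may be used.
\end{remark}

\section{Examples}\label{sec:ex}

We first take a ring of at least four equal cells. All nodes are equivalent, and the decoupled equations
\[
p_{\rm tx}=\frac{1-2p_{\rm cl}}{w(1-p_{\rm cl})},\qquad p_{\rm cl}=1-(1-p_{\rm tx})^{3n-1}
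\]
have a solution with $p_{\rm cl}<1/2$ and positive throughput. The blocking sets consist of arcs of one or two cells, separated by single cells, with no two consecutive arcs of length two. In the range of Theorem~\ref{th:main}(ii), therefore, between $2/5$ and $1/2$ of the nodes starve. A ring of five cells started from base has five outcomes, each of probability $1/5$.

The constants in our theorems are large, but Proposition~\ref{pr:trap} also applies to practical windows. Let $H$ be bipartite with minimum degree at least two, for example a square grid, and let $P$ be one color class. Take $w\ge9$ and at least $6w$ nodes per cell, for example $w=16$ and $96$ or more nodes. For $v\notin P$, Proposition~\ref{pr:clique} gives $\mu_P(b_v)\ge1-(13/24)^2>0.705$. So (T1) holds with $\eta=0.205$ and $k=4$. Now let $S$ be as in (T2) and $v\in P\setminus S$. If the cell of $v$ meets $S$, then $\mu_S(b_v)<1/2$ by~\eqref{eq:id}. Otherwise $\mu_S(b_v)\le4/w<1/2$. Thus (T2) holds with unit weights, and both color classes are traps.

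\section{Conclusion}\label{sec:con}

For saturated, memoryless, unbounded backoff on bounded-degree cell networks with $C\log^2n\le w\le\sqrt n/C$, we have determined the possible long-run outcomes. They are exactly the blocking sets, and each has zero velocity over three or more hops. We have not proved almost sure freezing for fixed $w$ and arbitrarily large $n$, for $\sqrt n/C<w\le n/C$, or in the disc model. The logarithmic condition comes only from the estimate~\eqref{eq:att}. We also give no bound on the time to freeze. Uniform timers, and the lifetime of the patterns when windows are capped, remain to be studied.

\appendix

Unless stated otherwise, constants in the proofs may depend on the network and on $w$, but not on the state or on time. We use the following auxiliary lemma. It is the standard averaging argument behind induced chains~\cite{FMM} and stochastic persistence~\cite{BS}, where weighted conditions like (T2) also appear.

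\begin{lemma}\label{le:avg}
Let $\mathcal S$ be a family of node sets that is closed under taking subsets. Let $g$ be continuous, with $\mu_S(g)>0$ for all stable $S\in\mathcal S$. For every large enough $T$, and then every large enough $L$,
\[
\sum_{t<T}\E_xg(X_t)\ge1\quad\text{whenever the state $x$ satisfies }\{v:W_v\le L\}\in\mathcal S .
\]
\end{lemma}
\begin{IEEEproof}
The set $F$ of states with $\{v:W_v<\infty\}\in\mathcal S$ is compact and invariant. Suppose that the sum is at most $2$ for some $x_j\in F$ and $T_j\to\infty$. A limit point of the laws $T_j^{-1}\sum_{t<T_j}\Pr_{x_j}\{X_t\in\cdot\}$ is then an invariant law $\mu$ on $F$ with $\mu(g)\le0$. This is impossible, since $\mu$ is a mixture of laws $\mu_S$ with $S\in\mathcal S$. So for large $T$ the sum exceeds $2$ on $F$. It is uniformly continuous in $x$, so for large $L$ it changes by less than $1$ when all windows above $L$ are replaced by $\infty$.
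\end{IEEEproof}

\subsection{Proof of Proposition~\ref{pr:id}}\label{ap:id}

Let $M=w2^j$. The bounded function $\min(W_v,M)$ has drift $d_v$ when $W_v<M$, and drift in $[-1,0]$ otherwise. Its mean drift under $\mu_S$ is zero. Letting $j\to\infty$ gives $\mu_S(d_v)=0$. Since $\theta_v>0$ when $W_v<\infty$, this proves~\eqref{eq:id}.

Let $\alpha_j=\mu_S(a_v\mathbf 1\{W_v=w2^j\})$. Balance of the flows into and out of each stage gives $\alpha_0=\mu_S(\theta_v)$ and $\alpha_{j+1}\le\alpha_j$. Also $\sum_{j\ge\ell}\alpha_j\le2^{-\ell}/w$. Summing proves~\eqref{eq:att}. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pr:clique}}\label{ap:clique}

Work in the subnetwork $P$, where all nodes of a cluster have the same $b_v$. Let $S\subsetneq P$ be stable and $v\in P\setminus S$. Then $\mu_S(b_v)<1/2$: this follows from~\eqref{eq:id} if the cluster of $v$ meets $S$, and $\mu_S(b_v)=0$ otherwise. Hence $\mu_S(d_v)<0$, while $\mu_S(d_u)=0$ for $u\in S$.

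Apply Lemma~\ref{le:avg} to the proper subsets of $P$ and $g=-\sum_{v\in P}d_v$. Over $T$ slots, $\sum_{v\in P}W_v$ has drift at most $-1$ unless all its windows are at most $L$. So this finite set of states is reached in mean time $O(m)$. From it, base is reached within $N$ slots with probability bounded below, and after a failure the windows are at most $2^NL$. This proves stability and the time bound.

Independence and exchangeability follow from the uniqueness of $\mu_P$. The throughputs in a cluster sum to at most its busy probability, which is below $1/2$. The last two claims now follow from exchangeability and~\eqref{eq:id}. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pr:trap}}\label{ap:trap}

Put $V=\sum_{v\in P}\lambda_vW_v$, whose drift is $h=\sum_{v\in P}\lambda_vd_v$. Let $\mathcal S=\{S:|S\setminus P|\le k\}$. Note that $\mu_P(h)=0$.

\emph{Step 1: no stable $S\in\mathcal S$ strictly contains $P$.} Otherwise take a minimal such $S$ and a node $u\in S\setminus P$. Every stable subset of $S\setminus\{u\}$ either equals $P$ or is covered by (T2). So for a large constant $A$, the function $d_u-Ah$ has positive mean under all their stationary laws. By Lemma~\ref{le:avg}, in the subnetwork $S$ the function $f=W_u-AV$ has nonnegative $T$-step drift whenever $W_u>L$.

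We now use the usual test for the failure of positive recurrence~\cite[Sec.~11.5]{MT}. Start from a state $x$ that can be reached from base and has $f(x)>L$; a deep enough state will do. Let $\sigma$ be the first multiple of $T$ at which $W_u\le L$. The class of base is positive recurrent and aperiodic, so $\E\sigma<\infty$. The conditional mean absolute increments of $f$ are bounded. Optional stopping gives $f(x)\le\E f(X_\sigma)\le L$, a contradiction.

\emph{Step 2: drift inequalities.} By Step 1, (T1) and (T2), we can fix $A>0$ so that all the functions
\[
(1+q)(b_v-\tfrac12-\eta)-Ah,\qquad v\notin P,\ q\in\{0,1\},
\]
have positive mean under $\mu_S$ for every stable $S\in\mathcal S$. Apply Lemma~\ref{le:avg} to them, and also to $-h$ with the family $\{S\in\mathcal S:P\not\subseteq S\}$. Choose common values of $T$ and $L$. Call a state \emph{good} if at most $k$ nodes outside $P$ have window at most $L$. For good $x$, with $Y=V(X_T)-V(x)$, we obtain
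\begin{align}
\E_xY&\le-1\quad\text{if some window in $P$ exceeds $L$},\label{eq:A}\\
(1+q)\sum_{t<T}\E_x\big[b_v(X_t)-\tfrac12-\eta\big]&\ge1+A\,\E_xY\quad\text{for }v\notin P,\ 0\le q\le1.\label{eq:B}
\end{align}
The intermediate values of $q$ follow by linearity.

\emph{Step 3: the windows in $P$ grow sublinearly.} Node $v$ attempts within $T$ slots with probability at most $T/W_v$, and its window changes by at most $2^TW_v$. Hence $\E_xY^2\le C_0V(x)$. Fix $0<\zeta<\min(1,1/C_0)$. For $z\ge-1$ we have $(1+z)^{1+\zeta}\le1+(1+\zeta)z+\zeta z^2$. By~\eqref{eq:A}, the $T$-step drift of $V^{1+\zeta}$ at a good state is nonpositive if some window in $P$ exceeds $L$. At the other good states it is bounded.

Start from a good state with $P$ at base. Let $\beta=1-\zeta/2$, so that $\beta(1+\zeta)>1$. Let $\tau$ be the first multiple $t$ of $T$ at which $X_t$ is not good or $V(X_t)>B_0(t+1)^\beta$. Then $\E V(X_{\tau\wedge t})^{1+\zeta}=O(t+1)$ for multiples $t$ of $T$, uniformly in $B_0$. Markov's inequality on dyadic time ranges gives
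\begin{equation}\label{eq:exit1}
\Pr\{\tau<\infty,\ V(X_\tau)>B_0(\tau+1)^\beta\}\le\sum_{j\ge0}\frac{O(2^j)}{(B_02^{j\beta})^{1+\zeta}}\le\frac16
\end{equation}
for a large $B_0$, which we now fix.

\emph{Step 4: a supermartingale for the outside nodes.} For a nonempty set $U$ of nodes outside $P$, put
\[
\Phi(s,x)=\Big(1+\frac{A|U|V(x)}{s}\Big)\prod_{v\in U}\frac{s^{1-\eta}}{s+W_v}.
\]
We claim that there is $\kappa>0$ such that
\begin{equation}\label{eq:super}
\E_x\Phi(s,X_T)\le\Phi(s+T,x)\quad\text{if $x$ is good and }V(x)\le\kappa s .
\end{equation}
Since $V$ is bounded below, a small $\kappa$ forces $s$ to be large. All error terms in this step are uniform in the outside windows.

In one slot, $\Pi=\prod_{v\in U}(s+W_v)^{-1}$ is multiplied by $\prod_{v\in U}(1+\xi_v)$. Here $\xi_v$ is $0$ if $v$ is silent, $-W_v/(s+2W_v)$ if it collides, and $(W_v-w)/(s+w)$ if it succeeds. Thus $|\xi_v|\le(W_v/s)\mathbf 1\{v\text{ attempts}\}$. Attempts are independent, so a product of $j$ distinct factors $|\xi_v|$ has mean at most $s^{-j}$. With $q_v=s/(s+2W_v)\in[0,1]$,
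\[
s\,\E\xi_v\le1-(1+q_v)c_v-w\theta_v\le1-(1+q_v)b_v .
\]
Also, the mean absolute change of $q_v$ in one slot is at most $2/s$.

Let $R_t=\Pi(X_t)/\Pi(x)$. These bounds give $\E|R_t-1|=O(1/s)$ and $\E|q_v(X_t)-q_v(x)|=O(1/s)$ for $t\le T$. Summing the one-slot drifts yields
\[
\E R_T\le1+\frac1s\sum_{v\in U}\sum_{t<T}\E\big[1-(1+q_v(x))b_v(X_t)\big]+O(s^{-2}).
\]
Write $V=V(x)$. The first factor of $\Phi$ is multiplied by $Q=1+A|U|Y/(s+A|U|V)$. We have $|Q-1|=O(V/s)$ surely, and $\E Q=1+A|U|\E Y/s+O(V/s^2)$ because $\E Y$ is bounded. Hence $\E|(R_T-1)(Q-1)|=O(V/s^2)$. Now use~\eqref{eq:B} and
\[
1-(1+q_v)(\tfrac12+\eta)\le\frac{1-q_v}2-\eta\le\frac{W_v}{s+W_v}-\eta .
\]
This gives
\[
\frac{\E_x\Phi(s,X_T)}{\Phi(s,x)}\le1+\frac Ts\sum_{v\in U}\Big(\frac{W_v}{s+W_v}-\eta\Big)-\frac{|U|}s+O\Big(\frac V{s^2}\Big).
\]
Differentiating $\log\Phi$ in $s$ shows that $\Phi(s+T,x)/\Phi(s,x)$ equals the right side without the term $-|U|/s$, up to an error of the same order. This proves~\eqref{eq:super} for small $\kappa$.

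\emph{Step 5: the chain stays good.} Let $t$ be a positive multiple of $T$, and let $s\ge C_1t^\beta$ with $C_1=B_0/\kappa$. By~\eqref{eq:super}, the sequence $\Phi(s+t-i,X_i)$, $i=0,T,\dots,t$, stopped at $\tau$, is a supermartingale. Its initial value is $O(t^{-\eta|U|})$. On the event in the next display, its final value is at least $(3s^\eta)^{-|U|}$. Therefore
\begin{equation}\label{eq:key}
\Pr\Big\{\tau\ge t-s,\ \max_{v\in U}W_v(\tau\wedge t)\le s\Big\}=O\big((s/t)^{\eta|U|}\big),
\end{equation}
uniformly in the initial outside windows.

For large $j$, take $s=C_12^{(j+2)\beta}\ge L$. Cover $[2^j,2^{j+1}]$ by $O(2^j/s)$ intervals $[t-s,t]$, with $t$ a multiple of $T$ in $[2^j,2^{j+2}]$. If $X_\tau$ is not good, some $k+1$ outside windows are at most $L$. Summing~\eqref{eq:key} over the intervals and over all $U$ of size $k+1$ gives
\[
\Pr\{2^j\le\tau\le2^{j+1},\ X_\tau\text{ not good}\}=O\big(2^{-j(1-\beta)((k+1)\eta-1)}\big).
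\]
This is summable. Choose $t_0$ so that such exits after time $t_0$ have probability at most $1/6$. If the initial state is $M$-deep with $M$ large, the probability that an outside node attempts before $t_0$ is also at most $1/6$. With~\eqref{eq:exit1}, the event $\mathcal A=\{\tau=\infty\}$ has probability at least $1/2$.

\emph{Step 6: freezing.} Taking $|U|=1$ in~\eqref{eq:key} gives, for $v\notin P$,
\begin{equation}\label{eq:one}
\Pr\{\mathcal A,\ W_v(t)\le s\}=O((s/t)^\eta),\qquad s\ge C_1t^\beta .
\end{equation}
This holds for all $t\ge1$, because a window grows by a factor of at most $2^T$ before the next multiple of $T$. It implies (F3). With $s=C_1t^\beta$, the probability that $\mathcal A$ occurs and $v$ attempts in slot $t$ is $O((s/t)^\eta+1/s)=O(t^{-2\gamma})$ for some $0<\gamma<1/2$. So $\sum_tt^{\gamma-1}\mathbf 1\{v\text{ attempts at }t\}$ is almost surely finite on $\mathcal A$. Kronecker's lemma gives (F2).

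By the strong law for martingales with bounded increments, almost surely every limit point $\mu$ of the empirical laws of $X_0,\dots,X_{t-1}$ is invariant. On $\mathcal A$, the same law and (F2) give $\mu(a_v)=0$ for $v\notin P$. Thus $\mu$ is a mixture of laws $\mu_S$ with $S\subseteq P$. The martingale $V(X_t)-\sum_{i<t}h(X_i)$, stopped at $\tau$, has increments of variance $O(t^\beta)$, so it is almost surely $o(t)$. On $\mathcal A$ we also have $V(X_t)=o(t)$. Hence $\mu(h)=0$, and (T2) forces $\mu=\mu_P$. The throughput of $v\in P$ is therefore $\mu_P(\theta_v)$, which is (F1).

It remains to reach an $m$-deep state. This is trivial for $m\le M$. For $m>M$, use~\eqref{eq:one} with $s=m$ and $t=T\lceil C_2m\rceil$. Choose $C_2$ large, and then enlarge $M$ so that $m\ge C_1t^\beta$. With probability at least $1/4$, all outside windows exceed $m$ at time $t$ and $V(X_t)=O(m)$. By Proposition~\ref{pr:clique}, the subnetwork $P$ then reaches base within $O(m)$ slots with probability at least $1/2$. The outside nodes stay silent for that long with probability bounded below. \hfill$\blacksquare$

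\subsection{Proof of Proposition~\ref{pr:two}}\label{ap:two}

\emph{Part (a).} Take $k=16D$, $\eta=1/k$ and unit weights. By Proposition~\ref{pr:clique}, each cluster is busy under $\mu_P$ with probability in $(\frac12-\frac1{16D},\frac12)$. By exchangeability, any $n$ given nodes of a cluster contain an attempting node with probability at least $1/(4D)$. Independence of the clusters gives, for $v\notin P$,
\[
\mu_P(b_v)>\frac12-\frac1{16D}+\frac12\cdot\frac1{4D}=\frac12+\eta .
\]

Now let $S$ be as in (T2). For the rest of this part, $a_v,b_v,\theta_v$ denote means under $\mu_S$. By~\eqref{eq:id}, we must show that
\begin{equation}\label{eq:goal}
\sum_{v\in P\setminus S}(2b_v-1)<0.
\end{equation}
Put $\omega=w-2$ and $U=S\setminus P$. Let $\theta^*=\max_{u\in U}\theta_u$ and $a^*=\sum_{u\in U}a_u$, both zero if $U$ is empty. By~\eqref{eq:att}, $a^*\le k(\ell\theta^*+1/(wn))$. For a cluster $K$, let $(1-g_K)/2$ be the probability that some node of $K$ attempts. For $v\in K$,
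\begin{equation}\label{eq:sand}
-g_K\le2b_v-1\le-g_K+2a^*,
\end{equation}
with equality on the left if $v$ has no neighbor in $U$.

We first show that
\begin{equation}\label{eq:gap}
g_K\ge\frac{\omega}{8Dn\ell}.
\end{equation}
This is clear if $g_K\ge1/2$, since $\omega\le n$. Otherwise $K$ meets $S$, and~\eqref{eq:id} and~\eqref{eq:sand} give $\theta_v\le g_K/\omega$ on $K\cap S$. By~\eqref{eq:att},
\[
\frac14\le\sum_{v\in K\cap S}a_v\le\frac{Dn\ell g_K}{\omega}+\frac Dw .
\]
Since $D/w\le1/8$, this proves~\eqref{eq:gap}.

Suppose that $\theta^*\le4/n$. Then $a^*\le5k\ell/n$. Since $\omega>80kD\ell^2$, every term of~\eqref{eq:goal} is negative by~\eqref{eq:sand} and~\eqref{eq:gap}.

Suppose that $\theta^*>4/n$. Then $a^*\le2k\ell\theta^*$. Choose $u\in U$ with $\theta_u=\theta^*$ and a cluster $K$ to which $u$ is complete. We have $g_K\ge1-2b_u=\omega\theta^*$. Since $\omega\ge8k\ell$, it follows that $2b_v-1\le-\omega\theta^*/2$ for all $v\in K$. By~\eqref{eq:id}, every node of $K\cap S$ has throughput at least $\theta^*/2>2/n$. Throughputs in a clique sum to at most one, so $|K\cap S|<n/2$. The nodes of $K\setminus S$ thus contribute at most $-n\omega\theta^*/4$ to~\eqref{eq:goal}. Positive terms can come only from the at most $kDn$ neighbors of $U$ in $P$, and each is at most $2a^*$. Their total is at most $4k^2D\ell n\theta^*$. Since $\omega>16k^2D\ell$, \eqref{eq:goal} follows.

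\emph{Part (b).} Let $P=(I\setminus B)\cup\{u\}$, $k=4w$ and $\eta=1/k$. Under $\mu_P$, node $u$ is isolated and attempts with probability $1/w$. A node $v\in B$ is adjacent to $u$ and to a whole cluster of $P$ of size at least $n$. So $\mu_P(b_v)\ge\frac12-\frac w{4n}+\frac1{2w}>\frac12+\eta$.

Let $S$ be as in (T2). If a cluster $K$ of $I$ contains a node $z\in S$, then $K$ is busy with probability at most $\mu_S(b_z)<1/2$. Otherwise it is never busy. A node of $K\setminus B$ hears only $K$. Hence $\mu_S(d_v)<0$ for every $v\in(I\setminus B)\setminus S$. Give weight one to $I\setminus B$ and a small positive weight to $u$. Since there are finitely many sets $S$, (T2) then holds whenever $I\setminus B\not\subseteq S$.

In the remaining case, $I\setminus B\subseteq S\subseteq I$. Then $S$ is a cluster set with clusters of size at least $n$. By Proposition~\ref{pr:clique} and~\eqref{eq:att}, each of its nodes has $\mu_S(a_v)\le\ell/n$. So $\mu_S(b_u)\le k\ell/n<1/2$ and $\mu_S(d_u)<0$, while all other terms of (T2) vanish. \hfill$\blacksquare$

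\subsection{Proof of Proposition~\ref{pr:cell}}\label{ap:cell}

Let $K$ be a large integer, chosen below in terms of $N$ only. Call a state $x$ with $|x|=m$ \emph{$\eps$-ripe} if, with probability at least $\eps$, there is a time in $[0,Km]$ at which all windows of some cell are at least $\eps m$. Put $\Psi=\sum_v\sqrt{W_v}$.

\emph{Claim.} For some $\eps>0$, every state $x$ that is not $\eps$-ripe has a deterministic time $t(x)\le K|x|$ with $\E_x\Psi(X_{t(x)})\le\Psi(x)/2$.

Suppose not, and take counterexamples $x$ along a sequence $\eps\to0$. All limits in the proof of the claim are along this sequence. Looking at time zero shows that $\eps m>w$.

\emph{Step 1: a gap between scales.} Choose integers $R\to\infty$ with $R^{3R+3}\le1/\eps$. For the $R$ values $l=\lceil\eps m\rceil R^{3i}$, $1\le i\le R$, the intervals $[l/R,Rl]$ are disjoint. They satisfy $l/R\ge\eps m$ and $Rl=o(m)$. At any time, at most $N$ of them contain a window. So we can fix $l$ whose interval contains a window for an expected fraction at most $N/R$ of the slots in $[0,2Km)$.

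Let $t$ be uniform on $\{0,\dots,Km-1\}$ and independent of the chain. Call $v$ \emph{low} if $W_v(t)<l/R$ and \emph{high} if $W_v(t)>Rl$. With probability $1-o(1)$, no window lies in $[l/R,Rl]$ at time $t$ or $t+l$. Since $x$ is not ripe, with probability $1-o(1)$ every cell has a low node.

\emph{Step 2: no window has positive drift.} Put
\[
e_v=l^{-1}\,\E[W_v(t+l)-W_v(t)\mid t,X_t]\in[-1,1].
\]
By~\eqref{eq:mom}, the variable $\mathbf 1\{u\text{ low}\}W_u(t+l)/l$ has second moment at most $12$. It lies outside $[1/R,R]$ with probability $1-o(1)$, so its mean tends to zero. Hence $\E[e_u^+;u\text{ low}]\to0$.

If $u$ and $v$ are in the same cell, then $b_u=b_v$, so $d_v\le d_u+w\theta_v$ by~\eqref{eq:drift}. A high node attempts during the next $l$ slots with probability at most $1/R$, so its expected number of successes is at most $l/R$. Thus $e_v\le e_u+w/R$ when $v$ is high. Together with Step 1, this gives $\E e_v^+\to0$ for every $v$. Summing the $l$-step increments over the starting times before $s$ yields
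\begin{equation}\label{eq:2m}
\E W_v(s)\le m+2l+Km\,\E e_v^+\le2m,\qquad s\le Km .
\end{equation}

\emph{Step 3: contraction.} Fix $v$ and write $W=W_v(t)$ and $W'=W_v(t+l)$. Let $\zeta=1/(16N^2)$ and $f(z)=\sqrt{z+\zeta m}$. Suppose that $W\ge\zeta m$, so that $l=o(W)$. Then $v$ attempts during the $l$ slots with conditional probability at least $l/(2W)$. If its first attempt collides, then with probability at least $1/2$ there is no second attempt and $W'=2W$. If it succeeds, then $W'\le W/2$ with probability at least $1/2$, by~\eqref{eq:mom}. In both cases $f(W')$ lies below the tangent to $f$ at $W$ by at least an absolute constant times $\sqrt W$. By concavity it never lies above the tangent. So, for an absolute constant $c>0$,
\[
c\,\E[W^{-1/2};W\ge\zeta m]\le\frac{\E e_v^+}{2\sqrt{\zeta m}}+\frac{\E[f(W)-f(W')]}{l}\le\frac{o(1)}{\sqrt m}+\frac{\sqrt{3m}}{Km}.
\]
The last step telescopes the average over $t$ and uses~\eqref{eq:2m}. By H\"older's inequality,
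\[
\E\sqrt W\le\sqrt{\zeta m}+\big(\E[W^{-1/2};W\ge\zeta m]\big)^{1/3}(\E W)^{2/3}\le\Big(\frac1{4N}+\frac{c'}{K^{1/3}}+o(1)\Big)\sqrt m ,
\]
where $c'$ is absolute. Choose $K>(8Nc')^3$. Then eventually $\E\Psi(X_t)\le\sqrt m/2\le\Psi(x)/2$. The same bound holds for some deterministic value of $t$. This contradiction proves the claim.

\emph{Step 4: iteration.} Starting from $x_0=x$, obtain $x_{j+1}$ by running the chain from $x_j$ for $t(x_j)$ slots. Stop at the first ripe state $x_\nu$. The claim gives $\E[\Psi(x_j);j\le\nu]\le2^{-j}\Psi(x)$, so $\nu$ is finite. The elapsed time $\sigma$ is at most $K\sum_{j<\nu}|x_j|$. Therefore
\[
\E\big[\sqrt\sigma+\sqrt{|x_\nu|}\big]\le2\sqrt K\,\Psi(x)=O(\sqrt{|x|}).
\]
With probability at least $1/2$, both $\sigma$ and $|x_\nu|$ are $O(|x|)$. From $x_\nu$, with probability at least $\eps$, all windows of some cell are at least $\eps|x_\nu|$ at some time within $K|x_\nu|$ slots. By~\eqref{eq:mom}, outside an event of probability $\eps/2$, all windows remain $O(|x_\nu|)$ during these slots. Decreasing $\eps$ completes the proof. \hfill$\blacksquare$

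\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}

\emph{Improving a cluster set.} Let $J$ be a union of cells, and let $I\subseteq J$ be a cluster set made of cells. If $I$ is not blocking in $J$, some cell $Q\subseteq J\setminus I$ is of one of the following types.
\begin{itemize}
\item[(1)] $Q$ has no neighbor in $I$, or its neighbors in $I$ form exactly one cluster. Put $I'=I\cup Q$.
\item[(2)] $Q$ has a nonempty set $B$ of neighbors in $I$, but is complete to no cluster. Put $I'=(I\setminus B)\cup Q$.
\end{itemize}
In both cases $I'$ is a cluster set. In case (2), every cluster of $I$ keeps at least one cell and $Q$ is a new cluster. So each step increases the pair (number of clusters, number of cells) lexicographically. Boundedly many steps lead to a blocking set of $J$.

Take $D=2(\Gamma+1)$ and choose $C$ large in terms of $\Gamma$. By Proposition~\ref{pr:two}(a), every blocking set other than $J$ itself is a trap of the subnetwork $J$. This proves (i). From now on assume the range in (ii), where Proposition~\ref{pr:two}(b) also applies.

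\emph{Attainable states.} Say that a set of states is \emph{attainable at scale $m$} if it is reached within $O(m)$ slots with probability bounded below, uniformly in $m$ and in the initial states under consideration. If the initial windows are $O(m)$, then by~\eqref{eq:mom} we may also require the final windows to be $O(m)$. Boundedly many such steps can be concatenated.

Nodes whose windows are at least $cm$ can be \emph{silenced} during such a step. Indeed, none of them attempts for $t$ slots with probability at least $e^{-2Nt/(cm)}$. Given this event, the other nodes evolve as their own subnetwork during those slots.

We prove the following statement by induction on the number of cells in $J$.

\smallskip
\noindent$(*)$ \emph{In the subnetwork $J$, from any state with all windows at most $m$, the states that are $m$-deep for some blocking set of $J$ are attainable at scale $m$.}
\smallskip

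If $J$ is a cluster set, it is its own blocking set and we interpret deep as being at base. Then $(*)$ follows from Proposition~\ref{pr:clique}.

Otherwise, by Proposition~\ref{pr:cell}, we attain a state with largest window $m'=O(m)$ in which all windows of some cell are at least $\eps m'$. We now work at scale $m'$. Silence that cell and apply the induction hypothesis to the other cells. We attain a state of the following form, for a constant $c>0$:
\begin{equation}\label{eq:form}
\text{a cluster set $I$ of cells is at base, and all other windows lie in $[cm',m'/c]$.}
\end{equation}
We show that if $I$ is not blocking, then~\eqref{eq:form} is attainable for $I'$, with a smaller $c$.

In case (1), silence $J\setminus I'$ and apply Proposition~\ref{pr:clique} to $I'$.

In case (2), pick $u\in Q$ and silence all nodes outside $I\cup\{u\}$. The first attempt of $u$ comes within $m'$ slots with probability bounded below. Until then, $I$ runs as an independent subnetwork started from base. This subnetwork is positive recurrent and can stay at base, so its probability of being at base is bounded below uniformly in time. Hence, with probability bounded below, the first attempt of $u$ finds $I$ at base and silent. It succeeds and puts $I\cup\{u\}$ at base.

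By Proposition~\ref{pr:two}(b), $(I\setminus B)\cup\{u\}$ is a trap of the subnetwork $I\cup\{u\}$. From base we reach an $M$-deep state for this trap in bounded time with positive probability, and from there we attain an $m'$-deep state. Now all windows in $B$ are at least $m'$. We can therefore silence $J\setminus I'$ and apply Proposition~\ref{pr:clique} to $I'$.

After boundedly many steps, we have~\eqref{eq:form} with $I$ blocking in $J$. Let $M$ be the depth in the definition of this trap. If $cm'\ge M$, the state is $M$-deep. Otherwise it belongs to a fixed finite set, from which an $M$-deep state is reached in bounded time with probability bounded below. The second property of a trap now gives an $m$-deep state within $O(m)$ slots. This proves $(*)$.

\emph{Almost sure freezing.} Take $J$ to be the whole network. For a blocking set $P$, let $\mathcal A_P$ be the event that, for some $t$, the state $X_t$ is $M$-deep for $P$ and the chain started at time $t$ lies in the corresponding freezing event. With $\gamma$ fixed, (F1)--(F3) are preserved by time shifts and countable unions. For (F3), approximate the union in probability by a finite one. So the network freezes into $P$ on $\mathcal A_P$.

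Let $\mathcal A=\bigcup_P\mathcal A_P$. By $(*)$ there is $p>0$ such that $\Pr\{\mathcal A\mid X_0,\dots,X_t\}\ge p$ for all $t$. By L\'evy's zero--one law, these conditional probabilities converge to $\mathbf 1_{\mathcal A}$. Hence $\Pr\{\mathcal A\}=1$.

\emph{Ages.} Let $Z_0(t)$ be the time since the last attempt by a node outside the random set $P$, or $t$ if there has been none. Clearly $\Delta_v(t)\ge Z_0(t)$ for $v\notin P$. If an update is broadcast only by nodes of $P$, all these nodes lie in one cluster, so it stays within two hops of its source. Therefore $Z(t)\ge Z_0(t)$.

Let $t'=\lfloor(1-\eps)t\rfloor$. If $Z_0(t)<\eps t$, then either some outside window is at most $\sqrt\eps\,t'$ at time $t'$, or a node whose window then exceeds $\sqrt\eps\,t'$ attempts in $[t',t]$. The first event is controlled by (F3). The second has probability $O(\sqrt\eps)$ for large $t$. This proves the first part of~\eqref{eq:age}.

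Finally, by (F2), the outside attempts divide $[0,t)$ into $j=o(t)$ intervals. By convexity, $t^{-1}\sum_{s<t}Z_0(s)\ge t/(2j)-1\to\infty$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{co:quarter}}\label{ap:quarter}

The cell graph is fixed, connected and not complete. With probability tending to one, all cells have $(1+o(1))\rho\delta^2$ nodes. So Theorem~\ref{th:main}(ii) applies, and it suffices to bound the area of a cluster set.

Put $h=\sqrt2\delta$. As a union of squares, a cluster has diameter at most $r+h$, and distinct clusters are more than $r-h$ apart. Their $(r-h)/2$-neighborhoods are disjoint and lie in a square of side $\Lambda+r$. If a cluster has area $\pi R^2$, the isodiametric inequality gives $R\le(r+h)/2$. By the Brunn--Minkowski inequality, its neighborhood has area at least $\pi(R+(r-h)/2)^2$. The ratio of the two areas is at most $((r+h)/(2r))^2$. Summing over the clusters gives the bound. \hfill$\blacksquare$

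\subsection{Proof of Theorem~\ref{th:disc}}\label{ap:disc}

Let $\eps=\rho^{-1/2}$ and $R=r+3\eps$. Let $m$ be the least even integer with $mR\ge\Lambda$, and define $\alpha\ge0$ by $mR\cos\alpha=\Lambda$. For large $\rho$ we have $\cos\alpha\ge\Lambda/(\Lambda+2R)>0.99$, so $\alpha<10^\circ$. Write $[i]\in\{0,1\}$ for the parity of $i$. The $m^2$ points
\[
z_{ij}=R\,\big(i\cos\alpha+[j]\sin\alpha,\ j\cos\alpha+[i]\sin\alpha\big),\qquad0\le i,j<m,
\]
are the vertices of a tiling of the torus by rhombi with side $R$ and angles between $70^\circ$ and $110^\circ$. Distinct vertices are at least $R$ apart.

The diagonals cut each rhombus into four right triangles. Let $x$ lie in such a triangle with hypotenuse $zz'$, where $z$ is the endpoint nearer to $x$. Then $d=|x-z|\le R/\sqrt2$, and the angle between $x-z$ and $z'-z$ is at most $55^\circ$. So
\[
|x-z'|^2\le R^2+d^2-2Rd\cos55^\circ\le R^2-\tfrac25Rd ,
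\]
and $|x-z'|\le R-d/5$. Hence a point at distance at least $20\eps$ from all vertices is within $r-\eps$ of two vertices.

Put $n=37w$. Call a translate of the tiling \emph{suitable} if each vertex has exactly $n$ nodes within distance $\eps$ and no other node within $20\eps$. Since $\rho\eps^2=1$ and $m$ is bounded, a given translate is suitable with probability bounded below as $\rho\to\infty$. The translates by vectors in $41\eps\mathbb Z^2\cap[0,r/2]^2$ involve disjoint discs, so they are suitable independently. Their number tends to infinity. Thus one of them is suitable with probability tending to one.

For a suitable translate, let $P$ be the set of nodes within $\eps$ of a vertex. The $n$ nodes at each vertex form a clique, and different cliques are at least $R-2\eps>r$ apart. Every other node is complete to two of them. By comparing areas, at most nine vertices lie within $R$ of any point, so every node has at most $9n$ neighbors in $P$. Proposition~\ref{pr:two}(a) applies with $D=9$ as soon as $w\ge2^{13}9^3\lceil\log_2(37w)\rceil^2$, which holds for all large $w$. Finally, $|P|=37wm^2\le37w(\Lambda/r+2)^2\le40w(\Lambda/r)^2$. \hfill$\blacksquare$

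\end{document}
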